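## THE BEST MINIMUM PRINCIPLES FOR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded, nonnegative Hermitian operator. The solution of $Ax=h$ is sought from data with error at most $\varepsilon$, under a prescribed bound $\|Bx\|\le\beta$, where $B$ need not commute with $A$. We ask how small the worst-case error, in the Hilbert norm, can be made by minimizing $(Ax,x)-2\operatorname{Re}(h,x)+J(x)$ with a penalty $J$ independent of $h$. For quadratic penalties the answer is found exactly. No other penalty, convex or not, gains more than the factor $\pi\sqrt2$. A Hölder stability exponent $\theta<1/2$ is always attained by an explicit quadratic principle. For $1/2<\theta<1$ the best exponent that can be guaranteed is $1/(3-2\theta)$. With convex penalties it is $\theta/(2-\theta)$ for all $0<\theta<1$. If the solution operator is required only to be Hermitian, the least error of all methods is attained exactly, for every problem.

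**1. Introduction.** Let $A$ be a bounded Hermitian operator on a real or complex Hilbert space $H$, with $A\ge0$. Let $B$ be self-adjoint and positive, possibly unbounded, with a bounded inverse. An unknown $x$ is to be recovered from data $h$ such that

$$(1.1)\quad h=Ax+e,\qquad \|e\|\le\varepsilon,\qquad \|Bx\|\le\beta,$$

where the positive numbers $\varepsilon$ and $\beta$ are known. Such data will be called admissible. A *method* is a map $\rho$ from admissible data into $H$. Its *error* is the supremum of $\|\rho(h)-x\|$ under (1.1).

Every method has error at least

$$(1.2)\quad \mathcal M=\sup\{\|x\|:\|Ax\|\le\varepsilon,\ \|Bx\|\le\beta\},$$

because $h=0$ fits both $x$ and $-x$. Miller [12] came within the factor $\sqrt2$ of this bound by minimizing $\|Ax-h\|^2+\lambda^2\|Bx\|^2$. Melkman and Micchelli [11] showed that the best choice of $\lambda$ attains it; see also [4].

Least squares leads to the operator $A^2+\lambda^2B^2$ and ignores the positivity of $A$. Franklin [5] proposed to minimize $(Ax,x)-2\operatorname{Re}(h,x)+\lambda(Bx,x)$ instead. For $B=I$ this is Lavrentiev's method [10]; see also Schock [14]. When $A$ and $B$ commute, Franklin proved that the error is of order $\mathcal M$ and that the condition number is not squared. He also showed that his comparison can fail when they do not commute. George and Nair [6] later replaced commutativity by an equivalence between $\|Ax\|$ and a norm $\|B^{-a}x\|$.

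These results concern particular penalties. They leave open whether the energy of a positive problem can always be regularized so as to match least squares. We therefore consider all principles

$$(1.3)\quad (Ax,x)-2\operatorname{Re}(h,x)+J(x)=\text{minimum}.$$

The penalty $J:H\to(-\infty,\infty]$ may depend in any way on $A,B,\varepsilon,\beta$, but not on $h$. We require only that a finite minimum be attained for each admissible $h$. Any selection $\rho(h)$ of minimizers is then a method.

Let $\mathcal P$ be the infimum of the errors of these methods. Let $\mathcal P_c$ be the infimum for convex $J$. Let $\mathcal Q$ be the infimum for $J(x)=(Cx,x)$, where $C$ is bounded and Hermitian, and $A+C$ is positive with a bounded inverse. Here $C$ itself may be indefinite.

We find $\mathcal Q$ exactly, give explicit penalties that approach it, and prove that

$$\mathcal P\le\mathcal Q\le\pi\sqrt2\,\mathcal P.$$

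No relation between $A$ and $B$ is assumed. We then determine the best error estimate that follows from a given stability estimate. For fixed $\beta$, if $\mathcal M=O(\varepsilon^\theta)$ with $0<\theta<1$, the following orders are guaranteed.

| | $\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
|---|---|---|---|
| Hermitian solution operator | $\varepsilon^\theta$ | $\varepsilon^{1/2}$ | $\varepsilon^\theta$ |
| best principle (1.3) | $\varepsilon^\theta$ | $(\varepsilon\log\frac1\varepsilon)^{1/2}$ | $\varepsilon^{1/(3-2\theta)}$ |
| best convex penalty | $\varepsilon^{\theta/(2-\theta)}$ | $\varepsilon^{1/3}$ | $\varepsilon^{\theta/(2-\theta)}$ |

Each entry is the exact order for some problem with $\mathcal M\asymp\varepsilon^\theta$. Thus commutativity can be dispensed with precisely when $\theta<1/2$, and then the penalty must in general be nonconvex. Logarithmic stability estimates are attained with asymptotically the same constant.

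Optimization over penalties has also been studied for random noise. Banert, Brauer, Lorenz, and Tondji [1] obtained the best symmetric regularizing matrix for the mean-square error, and observed that indefinite matrices can help. Celentano and Montanari [2] proved lower bounds for convex penalties in regression with a Gaussian design. Neither work treats the worst-case problem (1.1).

**2. Error estimates.** In this section $A$ need only be bounded and Hermitian. For $\lambda>0$ define

$$m(\lambda)=\inf\{(\|Ax\|^2+\lambda^2\|Bx\|^2)^{1/2}:\|x\|=1\}>0.$$

The definitions give Miller's inequalities

$$(2.1)\quad \frac{\varepsilon}{m(\varepsilon/\beta)}\le\mathcal M\le\frac{\sqrt2\,\varepsilon}{m(\varepsilon/\beta)}.$$

We seek a bounded Hermitian $R$ and a number $p>0$ such that

$$(2.2)\quad p^2\|R(Ax+e)-x\|^2\le\|e\|^2+\lambda^2\|Bx\|^2\qquad(e\in H,\ x\in D(B)).$$

The method $h\mapsto Rh$ then has error at most $(\varepsilon^2+\lambda^2\beta^2)^{1/2}/p$. The choice $e=-Ax$ shows that $p\le m(\lambda)$ is necessary.

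Put $Z=(\lambda B)^{-1}$. Inequality (2.2) says that $(e,w)\mapsto pRe+p(RA-I)Zw$ is a contraction. Passing to the adjoint, we get the equivalent form

$$(2.3)\quad p^2R^2+p^2(RA-I)Z^2(AR-I)\le I.$$

The following known lemma (compare [4], [11]) shows that estimates of this kind lose nothing.

**LEMMA 1.** *Let $U,V,W$ be linear maps from a vector space into $H$, and suppose $\sigma=\sup\{\|Uz\|:\|Vz\|\le\varepsilon,\ \|Wz\|\le\beta\}$ is finite. Then there are $a,b\ge0$ with $a\varepsilon^2+b\beta^2=\sigma^2$ and $\|Uz\|^2\le a\|Vz\|^2+b\|Wz\|^2$ for all $z$.*

*Proof.* By homogeneity, the forms $\|Uz\|^2-\sigma^2\varepsilon^{-2}\|Vz\|^2$ and $\|Uz\|^2-\sigma^2\beta^{-2}\|Wz\|^2$ are never both positive. The joint range of two real quadratic forms is convex (Dines [3]). Separating it from the open positive quadrant, we find a convex combination of the two forms that is nowhere positive. $\square$

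For $0<p\le m(\lambda)$ define the bounded operators

$$(2.4)\quad F=(A-p)Z,\qquad \Lambda=[I+Z(A^2-p^2)Z]^{1/2}.$$

The operator in brackets is nonnegative because $p\le m(\lambda)$. The operator $F^*AZ=ZA(A-p)Z$ is Hermitian, and

$$(2.5)\quad 2F^*AZ=F^*F+\Lambda^2-I.$$

**THEOREM 1.** *Let $0<p\le m(\lambda)$, and let $Y=0$ or $Y=\Lambda$. Then*

$$(2.6)\quad R_Y=p^{-1}(I-FG^{-1}F^*),\qquad G=I+Y+F^*AZ,$$

*is a bounded Hermitian operator satisfying (2.2). For all $\varepsilon$ and $\beta$, some bounded Hermitian operator has error exactly $\mathcal M$.*

*Proof.* Put $N=I+Y$. By (2.5),

$$2G=F^*F+N^2+(\Lambda^2-Y^2)\ge I,$$

so $G$ is invertible. We have

$$p(R_YA-I)Z=F-FG^{-1}(G-N)=FG^{-1}N.$$

The left side of (2.3) therefore equals

$$I-FG^{-1}(2G-F^*F-N^2)G^{-1}F^*=I-FG^{-1}(\Lambda^2-Y^2)G^{-1}F^*\le I.$$

This proves (2.2).

By Lemma 1, $\|x\|^2\le a\|Ax\|^2+b\|Bx\|^2$ with $a\varepsilon^2+b\beta^2=\mathcal M^2$. If $a,b>0$, use (2.6) with $p^2=1/a$ and $\lambda^2=b/a$. If $a=0$, use $R=0$. If $b=0$, then $A$ is invertible, and we use $R=A^{-1}$. In each case the error is at most $\mathcal M$. $\square$

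*Note 1.* For $Y=0$ no square root is needed. The approximation $\hat x=R_0h$ comes from one positive-definite system and one correction:

$$(A^2-pA+\lambda^2B^2)y=(A-p)h,\qquad \hat x=y+p^{-1}(h-Ay).$$

*Note 2.* Krein [9] proved that a bounded symmetric operator on a subspace has a Hermitian extension with the same norm. Theorem 1 is an analogue in which the subspace is replaced by the ellipsoid $\|Bx\|\le\beta$. Inequality (2.3) is of Riccati type. The use of an extreme solution, here $R_\Lambda$, is an idea from control theory [16].

**3. The best quadratic principle.** From now on $A\ge0$. The solution operator $(A+C)^{-1}$ of a quadratic minimum principle is positive, so we must decide when (2.2) has a nonnegative solution. For $0<p\le m(\lambda)$ put

$$(3.1)\quad \Delta=I+\Lambda+pZ(A-p)Z.$$

**THEOREM 2.** *A bounded $R\ge0$ satisfying (2.2) exists if and only if $p\le m(\lambda)$ and $\Delta\ge0$. These values of $p$ form an interval $0<p\le q(\lambda)$, and*

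$$(3.2)\quad \mathcal Q=\inf_{\lambda>0}\frac{(\varepsilon^2+\lambda^2\beta^2)^{1/2}}{q(\lambda)}.$$

*If $p=\tau q(\lambda)$ with $0<\tau<1$, then $\Delta$ is invertible, and the operator*

$$(3.3)\quad C=p(I+F\Delta^{-1}F^*)-A$$

*defines a minimum principle whose solution operator satisfies (2.2). Moreover,*

$$(3.4)\quad pI\le A+C\le\frac{\|A\|+p}{1-\tau}\,I.$$

*Proof.* For $Y=\Lambda$ we have $\Delta=G-F^*F$. If $\Delta\ge0$, then $FG^{-1}F^*\le I$, and so $R_\Lambda\ge0$.

Conversely, let $R\ge0$ satisfy (2.2). Then $p\le m(\lambda)$ and $p\|R\|\le1$. Inequality (2.2) persists when $p$ is decreased, and $\Delta$ is norm-continuous in $p$. We may therefore assume $p\|R\|<1$. Then $D=I-pR$ is invertible, with $D^{-1}\ge I$, and (2.3) becomes

$$(F-DAZ)(F-DAZ)^*\le2D-D^2.$$

Multiply on the left by $F^*D^{-1}$ and on the right by $D^{-1}F$. In terms of the Hermitian operator $S=F^*D^{-1}F-F^*AZ$, the result is

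$$S^2\le2F^*D^{-1}F-F^*F=2S+\Lambda^2-I,$$

where we have used (2.5). Thus $(S-I)^2\le\Lambda^2$. The square root is operator monotone, so $S-I\le|S-I|\le\Lambda$. On the other hand,

$$S\ge F^*F-F^*AZ=-pZ(A-p)Z.$$

Together these inequalities give $\Delta\ge0$.

The set of such $p$ contains all small $p$, for which $R=0$ will do. With any member it contains all smaller positive numbers, and by continuity it contains its supremum $q=q(\lambda)$.

Now let $p=\tau q$, and put $K_p=I+\Lambda+pZAZ$, so that $\Delta=K_p-p^2Z^2$. Since $\Lambda$ increases as $p$ decreases,

$$K_p\ge\tau K_q\ge\tau q^2Z^2=\tau^{-1}p^2Z^2.$$

Hence $\Delta\ge(1-\tau)K_p\ge(1-\tau)I$. Also

$$F^*F\le\|A\|ZAZ+p^2Z^2\le\Big(\frac{\|A\|}p+\tau\Big)K_p\le\frac{\|A\|/p+\tau}{1-\tau}\,\Delta.$$

This bounds $\|F\Delta^{-1}F^*\|$ and proves (3.4). From $G=\Delta+F^*F$ we find

$$(I-FG^{-1}F^*)(I+F\Delta^{-1}F^*)=I,$$

so $(A+C)^{-1}=R_\Lambda$. Letting $\tau\to1$, we see that $\mathcal Q$ is at most the right side of (3.2).

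Finally, take any quadratic principle, with solution operator $R$ and error $\sigma$. Apply Lemma 1 to $z=(e,x)$ and $Uz=R(Ax+e)-x$, and increase $a$ and $b$ slightly to make them positive. Then (2.2) holds with $p^2=1/a$ and $\lambda^2=b/a$, and $(\varepsilon^2+\lambda^2\beta^2)/p^2$ is as close as we please to $\sigma^2$. Since $p\le q(\lambda)$, (3.2) follows. $\square$

*Note 3.* For matrices, the condition $\Delta\ge0$ reads

$$pA+\lambda^2B^2+(\lambda^2B^2)\,\#\,(A^2+\lambda^2B^2-p^2I)\ge p^2I,$$

where $\#$ is the geometric mean of Pusz and Woronowicz [13].

*Note 4.* If $A$ commutes with $B^{-1}$, the least-squares operator $A(A^2+\lambda^2B^2)^{-1}$ is nonnegative and satisfies (2.3) with $p=m(\lambda)$. Then $q=m$, and $\mathcal Q=\mathcal M$ by Lemma 1.

**4. Arbitrary penalties.** With any principle (1.3) we associate the convex function

$$\Psi(h)=\sup_x\,[\operatorname{Re}(h,x)-\tfrac12(Ax,x)-\tfrac12J(x)].$$

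It is finite at every admissible $h$. For such $h$ and all $h'$,

$$(4.1)\quad \Psi(h')\ge\Psi(h)+\operatorname{Re}(\rho(h),h'-h).$$

**THEOREM 3.** *With $\lambda=\varepsilon/\beta$,*

$$(4.2)\quad \frac{\varepsilon}{\pi q(\lambda)}\le\mathcal P\le\mathcal Q\le\frac{\sqrt2\,\varepsilon}{q(\lambda)}.$$

We shall construct a linear method by averaging the Hessian of $\Psi$. The averaging density is familiar from the van Trees inequality [7]. Duality over covariance matrices was used for a related purpose by Juditsky and Nemirovski [8].

*Proof.* Only the first inequality remains to be proved. Let a principle have finite error $E$. By Theorem 2, it suffices to find $R\ge0$ satisfying (2.2) with $p=\varepsilon/(\pi E)$. We first regard $H$ as a real space with the inner product $\operatorname{Re}(\cdot,\cdot)$.

Choose finite-dimensional subspaces $H_1,H_2$ with $AB^{-1}H_2\subset H_1$, and let $\Pi$ be the orthogonal projection on $H_1$. For $z=(u,w)$ in the Hilbert space $H_1\times H_2$ define

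$$Tz=\varepsilon u+\beta AB^{-1}w,\qquad Lz=\beta\Pi B^{-1}w.$$

For $\|z\|<1$ the data $Tz$ are admissible, and

$$f(z)=\Pi\rho(Tz)-Lz\quad\text{satisfies}\quad\|f(z)\|\le E.$$

Since $T$ maps onto $H_1$, these data fill an open convex subset of $H_1$. By (4.1), the restriction of $\Psi$ to this set is Lipschitz, with gradient $\Pi\rho$ almost everywhere. In particular, $f$ is measurable.

Let $\Sigma$ be a positive-definite operator on $H_1\times H_2$ with trace less than 1. Denote its eigenvalues by $\sigma_i^2$ and its orthonormal eigenvectors by $z_i$. Let $\xi_i$ be independent random variables with density $\cos^2(\pi t/2)$ on $[-1,1]$, and put $\zeta=\sum\sigma_i\xi_iz_i$. Then $\zeta$ has mean zero and a $C^1$ density $k$ with compact support in the open unit ball.

For small $h\in H_1$, the function $\mathbb E\,\Psi(h+T\zeta)$ is convex, with gradient $\bar\rho(h)=\mathbb E\,\Pi\rho(h+T\zeta)$. For small $z$,

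$$(4.3)\quad \bar\rho(Tz)-Lz=\mathbb Ef(z+\zeta)=\int f(y)\,k(y-z)\,dy.$$

Hence $\bar\rho$ is $C^1$ near 0. Its derivative $R$ at 0 is the Hessian of a convex function, so it is symmetric and nonnegative. Differentiation of (4.3) gives

$$\sigma_i(RT-L)z_i=\pi\,\mathbb E\,[f(\zeta)\tan(\pi\xi_i/2)].$$

The random variables $\tan(\pi\xi_i/2)$ are orthonormal. By Bessel's inequality,

$$\operatorname{tr}[(RT-L)\Sigma(RT-L)^*]=\sum_i\sigma_i^2\|(RT-L)z_i\|^2\le\pi^2E^2.$$

The trace on the left is monotone and homogeneous in $\Sigma$. Therefore its infimum over $R\ge0$ is at most $\pi^2E^2$ for every $\Sigma\ge0$ of trace 1. These $\Sigma$ form a compact convex set, and the trace is continuous, linear in $\Sigma$, and convex in $R$. The minimax theorem [15] lets us interchange the infimum over $R$ and the supremum over $\Sigma$:

$$\inf_{R\ge0}\|RT-L\|\le\pi E.$$

Since $\varepsilon\|R\|\le\|RT-L\|$, the infimum is attained, by an operator of norm at most $\pi E/\varepsilon$.

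Extend this operator by zero on $H_1^\perp$. The pairs $(H_1,H_2)$ are directed by inclusion, and the resulting bounded net has a cluster point $R\ge0$ in the weak operator topology. For fixed $u,w\in H$, eventually $u,B^{-1}w\in H_1$ and $w\in H_2$. Weak lower semicontinuity of the norm gives

$$\|R(\varepsilon u+\beta AB^{-1}w)-\beta B^{-1}w\|^2\le\pi^2E^2(\|u\|^2+\|w\|^2).$$

This is (2.2). If $H$ is complex, replace the real-linear operator $R$ by $\frac12(R-iRi)$, which is complex-linear, nonnegative, and satisfies the same inequality. $\square$

Convex penalties are governed by a different quantity, which combines Franklin's condition on $A$ with Miller's condition on $B$:

$$\mathcal K=\sup\{\|x\|:(Ax,x)\le\varepsilon\|x\|,\ \|Bx\|\le\beta\}.$$

**THEOREM 4.** *We have $\frac12\mathcal K\le\mathcal P_c\le2\mathcal K$.*

*Proof.* The upper bound is the usual estimate for a constrained Ritz approximation. Let $J=0$ on the weakly compact set $\|Bx\|\le\beta$, and $J=\infty$ elsewhere. Under (1.1), a minimizer $\hat x$ satisfies $\operatorname{Re}(A\hat x-h,x-\hat x)\ge0$. So $\varphi=\hat x-x$ satisfies $(A\varphi,\varphi)\le\varepsilon\|\varphi\|$ and $\|B\varphi\|\le2\beta$, whence $\|\varphi/2\|\le\mathcal K$.

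For the lower bound, let $J$ be convex and let the error be $E$. Put $j(y)=(Ay,y)+J(y)$ and $y_0=\rho(0)$. For $0<s<1$,

$$j(y_0)\le j(y_0+sd)\le(1-s)j(y_0)+sj(y_0+d)-s(1-s)(Ad,d).$$

Letting $s\to0$ gives $j(y_0+d)\ge j(y_0)+(Ad,d)$. It follows that

$$\Psi(\pm Ax)\le\Psi(0)\pm\operatorname{Re}(Ax,y_0)+\tfrac12(Ax,x).$$

Let $x\ne0$ satisfy the conditions defining $\mathcal K$, and put $h=Ax-\varepsilon x/\|x\|$. Then $\|\rho(\pm h)\mp x\|\le E$, and (4.1) gives

$$\Psi(\pm Ax)\ge\Psi(\pm h)+\varepsilon(\|x\|-E).$$

Add over the two signs and use $\Psi(h)+\Psi(-h)\ge2\Psi(0)$. We obtain $2\varepsilon(\|x\|-E)\le(Ax,x)\le\varepsilon\|x\|$, so $E\ge\|x\|/2$. $\square$

**5. Comparisons.** We now compare minimum principles with least squares. In this section and the next we rescale so that

$$\beta=1,\qquad\|A\|\le1,\qquad\|B^{-1}\|\le1,$$

and we regard $\mathcal M,\mathcal P,\mathcal Q$ as functions of $\varepsilon$.

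A *modulus* is a positive nondecreasing function $\omega$ on $(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(t)=1$ for $t\ge1$. For instance, $\mathcal M$ is a modulus if $\|B^{-1}\|=1$. For $0<\varepsilon\le1$ let $\omega^*(\varepsilon)$ be the root $E\ge\varepsilon$ of

$$(5.1)\quad E^2=\omega(\varepsilon)^2+\varepsilon\int_\varepsilon^E\psi(t)\,dt,\qquad\psi(t)=\frac{\omega(t)^2}{t^2}.$$

The right side equals $g(E)=\varepsilon\int_0^E\min(\psi(\varepsilon),\psi(t))\,dt$. Since $g(E)/E$ is nonincreasing, the root exists and is unique, and $\omega^*(\varepsilon)\ge\omega(\varepsilon)\ge\varepsilon$. If $\omega(0+)=0$, then $\omega^*(0+)=0$, because

$$\omega^*(\varepsilon)^2\le\omega(\varepsilon)^2+\int_1^\infty\omega(\varepsilon u)^2u^{-2}\,du.$$

**THEOREM 5.** *Let $\mathcal M\le\omega$, where $\omega$ is a modulus. Then*

$$(5.2)\quad \mathcal Q(\varepsilon)\le3\sqrt2\,\omega^*(\varepsilon)\qquad(0<\varepsilon\le1).$$

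*If also $\omega(2t)/\omega(t)\to1$ as $t\to0$, then $\mathcal Q(\varepsilon)\le(1+o(1))\,\omega(\varepsilon)$ as $\varepsilon\to0$.*

**THEOREM 6.** *Let $\omega$ be a modulus with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. There is a pair $A,B$, with $(Ax,x)>0$ for $x\ne0$, such that for all small $\varepsilon$*

$$(5.3)\quad \tfrac12\omega(\varepsilon)\le\mathcal M(\varepsilon)\le2\omega(\varepsilon),\qquad\mathcal P(\varepsilon)\ge\frac{\omega^*(\varepsilon)}{48\pi}.$$

Both proofs use an integral form of the condition $\Delta\ge0$.

**LEMMA 2.** *For $0<p\le m(\lambda)$ and $\nu\ge0$ put*

$$(5.4)\quad \Phi_\nu=\frac2\pi\int_0^\infty\frac{(1+\nu)s^2}{(1+s^2)(1+\nu^2s^2)}\,(A^2+t^2B^2-p^2)^{-1}\,ds,\qquad t=\lambda\sqrt{1+s^2}.$$

*If $p^2\Phi_\nu\le I$ for some $0\le\nu\le p$, then $p\le q(\lambda)$.*

*If $A$ is an orthogonal projection and $q(\varepsilon)\le\frac12$, then $E=\varepsilon/q(\varepsilon)$ satisfies*

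$$(5.5)\quad \varepsilon\int_{2\varepsilon}^E(A+t^2B^2)^{-1}\,dt\le10E^2I.$$

*Proof.* The inverse in (5.4) equals $Z(s^2+\Lambda^2)^{-1}Z$. For $a\ge0$, partial fractions give

$$\frac2\pi\int_0^\infty\frac{(1+\nu)s^2\,ds}{(1+s^2)(1+\nu^2s^2)(s^2+a^2)}=\frac1{(1+a)(1+\nu a)}.$$

Hence $\Phi_\nu=Z(I+\Lambda)^{-1}(I+\nu\Lambda)^{-1}Z$. From (2.4) and (3.1),

$$(1+\nu)\Delta=\{(I+\Lambda)(I+\nu\Lambda)-p^2Z^2\}+Z[(1+\nu)pA-\nu A^2]Z.$$

The operator in braces is nonnegative if and only if $p^2\Phi_\nu\le I$. The last term is nonnegative when $\nu\le p$, since $A^2\le A$. This proves the first assertion.

For the second, take $\lambda=\varepsilon$, $p=q(\varepsilon)$, and $\nu=p/(1-p)\le2p$. The last term now vanishes, so $p^2\Phi_\nu\le I$. We change variables by means of

$$(5.6)\quad \frac{s^2}{1+s^2}\,ds=\frac{s}{\sqrt{1+s^2}}\,\frac{dt}\lambda.$$

For $2\varepsilon\le t\le E$ we have $s/\sqrt{1+s^2}\ge\sqrt3/2$ and $\nu s\le2pt/\varepsilon\le2$. The inverse in (5.4) is at least $(A+t^2B^2)^{-1}$. Keeping only this range of $t$, we get (5.5) with the constant $5\pi/\sqrt3<10$. $\square$

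*Proof of Theorem 5.* By (2.1), $m(t)^{-2}\le\psi(t)$. Put $\lambda=\varepsilon$, $E=3\omega^*(\varepsilon)$, and $p=\nu=\varepsilon/E$. Then $p\le\frac13$, and $p\le\frac13m(t)$ for $t\ge\varepsilon$. So the inverse in (5.4) has norm at most $\frac98\psi(t)$. Also $1+\nu^2s^2\ge\max(1,t^2/E^2)$. Since $\psi$ is nonincreasing, (5.6) gives

$$p^2\|\Phi_\nu\|\le\frac{3\varepsilon}{\pi E^2}\Big(\int_\varepsilon^E\psi(t)\,dt+E\psi(E)\Big)\le\frac{6g(E)}{\pi E^2}.$$

But $g(E)\le3g(E/3)=E^2/3$, so the last quantity is less than 1. Lemma 2 gives $q(\varepsilon)\ge\varepsilon/E$, and (4.2) gives (5.2).

Now suppose $\omega(2t)/\omega(t)\to1$. Then $\omega(Nt)/\omega(t)\to1$ for every $N\ge1$. Iterating $\omega(2t)\le2^{1/4}\omega(t)$ for small $t$, we find a constant $c_1$ such that $\omega(t)\le c_1(t/\lambda)^{1/4}\omega(\lambda)$ whenever $t\ge\lambda$.

Fix $0<c<1$, and put $p=c\lambda/\omega(\lambda)<m(\lambda)$. Then

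$$p^2\|\Phi_0\|\le\frac2\pi\int_0^\infty\frac{s^2}{1+s^2}\,\frac{c^2}{r-c^2}\,ds,\qquad r=(1+s^2)\frac{\omega(\lambda)^2}{\omega(t)^2}\ge1.$$

The integrand is bounded by a fixed multiple of $(1+s^2)^{-3/4}$, and $r\to1+s^2$ as $\lambda\to0$. By dominated convergence the right side tends to a limit that is at most $c^2$. Thus $q(\lambda)\ge c\lambda/\omega(\lambda)$ for small $\lambda$.

Taking $\lambda=N\varepsilon$ in (3.2), we obtain

$$\limsup_{\varepsilon\to0}\frac{\mathcal Q(\varepsilon)}{\omega(\varepsilon)}\le\frac{\sqrt{1+N^{-2}}}c.$$

Let $N\to\infty$ and $c\to1$. $\square$

*Proof of Theorem 6.* Put $\phi(r)=1/\psi(\sqrt r)$ for $0<r\le1$, and $\phi(r)=1$ for $r\ge1$. Then $\phi$ is nondecreasing and $\phi(r)/r$ is nonincreasing, so $\phi(r)\le\phi(r_0)(1+r/r_0)$ for all $r,r_0>0$. Hence the least concave majorant $\tilde\phi$ is at most $2\phi$. It vanishes at $0+$ and equals 1 for $r\ge1$. Writing it in terms of its second derivative, we get

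$$\tilde\phi(r)=\int\min(1,rb^2)\,d\mu(b)$$

for a probability measure $\mu$ on $[1,\infty)$.

Let $H=L^2(\mu)$, let $B$ be multiplication by $b$, and let $v$ be the constant function 1. We begin with the projection $Ax=x-(x,v)v$. Put

$$K=(I+t^2B^2)^{-1},\qquad d(t)=1-(Kv,v)=\int\frac{t^2b^2}{1+t^2b^2}\,d\mu(b).$$

Since $\frac12\tilde\phi(t^2)\le d(t)\le\tilde\phi(t^2)$, we have $\frac12\psi\le1/d\le2\psi$ for $t\le1$. The formula for a rank-one perturbation gives

$$(A+t^2B^2)^{-1}=K+d^{-1}(\cdot,Kv)Kv.$$

As $\|Kv\|^2\le(Kv,v)=1-d$, it follows that

$$(5.7)\quad \frac1{d(t)}-1=((A+t^2B^2)^{-1}v,v)\le m(t)^{-2}\le\frac1{d(t)}.$$

Choose $t_0<1$ with $\psi(t_0)\ge16$. For $t\le t_0$, all members of (5.7) lie between $\frac14\psi(t)$ and $2\psi(t)$. By (2.1), this proves the bounds on $\mathcal M$.

Let $\varepsilon$ be so small that $\omega^*(\varepsilon)\le t_0$, and put $E=\varepsilon/q(\varepsilon)$. Since $q\le m$, we have $E\ge\frac12\omega(\varepsilon)\ge2\varepsilon$. We claim that $E\ge\omega^*(\varepsilon)/48$, and may suppose $E<\omega^*(\varepsilon)$. Applying (5.5) to $v$, we get $\varepsilon\int_{2\varepsilon}^E\psi\,dt\le40E^2$. Hence

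$$g(E)\le2\omega(\varepsilon)^2+40E^2\le48E^2.$$

Therefore $48E\ge g(E)/E\ge g(\omega^*)/\omega^*=\omega^*$. This proves the claim, and (4.2) gives the bound on $\mathcal P$.

To make $A$ definite, take the direct sum of the operators $A_k=A+k^{-1}(\cdot,v)v$, $k=1,2,\dots$, with the same $B$ on each summand. Since $A_k^2\ge A^2$ and $A_k\to A$ in norm, the function $m$ is unchanged. If $\Delta\ge0$ for the direct sum, then $\Delta\ge0$ for each $A_k$, and in the limit for $A$. So $q$ does not increase. The inequalities (5.3) were derived from $m$ and an upper bound on $q$, and they remain true. $\square$

*Note 5.* Replacing $\omega$ by $\min(1,c\omega)$, with $c\ge1$, multiplies $\omega^*$ by at most $c^2$. Also $g(\omega)^{1/2}\le\omega^*\le g(\omega)/\omega$. So, for a modulus as in Theorem 6, the estimate $\mathcal M=O(\omega)$ implies $\mathcal P=O(\omega)$ for all problems if and only if

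$$\varepsilon\int_\varepsilon^{\omega(\varepsilon)}\frac{\omega(t)^2}{t^2}\,dt=O(\omega(\varepsilon)^2).$$

*Note 6.* For $\omega(t)=\min(1,t^\theta)$, equation (5.1) gives, as $\varepsilon\to0$,

$$(5.8)\quad \omega^*(\varepsilon)\asymp\begin{cases}\varepsilon^\theta,&0<\theta<\frac12,\\ (\varepsilon\log\frac1\varepsilon)^{1/2},&\theta=\frac12,\\ \varepsilon^{1/(3-2\theta)},&\frac12<\theta<1.\end{cases}$$

This is the second row of the table in §1. For the third row, the inequality $\|Ax\|^2\le(Ax,x)$ gives $\mathcal K\le\mathcal M(\sqrt{\varepsilon\mathcal K})$. Thus $\mathcal M=O(\varepsilon^\theta)$ implies $\mathcal P_c=O(\varepsilon^{\theta/(2-\theta)})$. Sharpness is shown in the next section.

*Note 7.* Suppose $\mathcal M(t)\le c(\log\frac1t)^{-a}$ for small $t$, with $a>0$, as for the backward heat equation with a Sobolev bound. This majorant becomes a modulus if, beyond some small $t_0$, we continue it proportionally to $t$ until it reaches 1. By Theorem 5, a quadratic minimum principle attains the same estimate with the constant $c+o(1)$.

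**6. Deconvolution.** Consider a convolution operator that passes some frequencies unchanged and removes all the others. It is an orthogonal projection. The missing frequencies can be recovered only from a bound that does not commute with it, such as a weighted bound in the space variable. For all problems of this kind, the exponent of stability determines the best orders, except possibly at $\theta=1/2$.

**THEOREM 7.** *Let $A$ be an orthogonal projection, and suppose $\mathcal M(\varepsilon)\asymp\varepsilon^\theta$ as $\varepsilon\to0$, with $0<\theta<1$. Then $\mathcal P_c\asymp\varepsilon^{\theta/(2-\theta)}$. If $\theta\ne\frac12$, then $\mathcal P$ and $\mathcal Q$ have exactly the order (5.8).*

*Proof.* The upper bounds have been proved. For some $c>0$ and all small $t$, there is an $x$ with $\|Ax\|\le t$, $\|Bx\|\le1$, and $\|x\|\ge ct^\theta$. Choose $t$ so that $t^2=c\varepsilon t^\theta$. Then $(Ax,x)=\|Ax\|^2\le\varepsilon\|x\|$, so $\mathcal K\ge ct^\theta$. Theorem 4 gives the lower bound on $\mathcal P_c$.

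For $\theta<\frac12$ we use $\mathcal P\ge\mathcal M$. For $\theta>\frac12$ put $E=\varepsilon/q(\varepsilon)$. Then $E\le\pi\mathcal P\to0$. Also $q(\varepsilon)\le m(\varepsilon)\to0$, so $E\ge4\varepsilon$ for small $\varepsilon$. The integrand in (5.5) is at least $(A+E^2B^2)^{-1}$, whence

$$\varepsilon\,m(E)^{-2}\le20E.$$

By (2.1), $m(E)^{-2}\asymp E^{2\theta-2}$. So $E$, and therefore $\mathcal P$, is at least a constant times $\varepsilon^{1/(3-2\theta)}$. $\square$

*Example.* On $L^2(0,1)$ let $A$ be the periodic filter that removes the zero frequency, and suppose the signal is known to be small near $z=0$:

$$Au=u-\int_0^1u(z)\,dz,\qquad Bu(z)=z^{-\alpha}u(z),\qquad\alpha>\tfrac12.$$

Formula (5.7) applies with

$$d(t)=\int_0^1\frac{t^2\,dz}{t^2+z^{2\alpha}}\asymp t^{1/\alpha},$$

so that $\theta=1-1/(2\alpha)$.

For $\alpha=3/4$, least squares and the principle (3.3) both give the order $\varepsilon^{1/3}$, while no convex penalty does better than $\varepsilon^{1/5}$. For $\alpha=2$ all three orders differ. Least squares gives $\varepsilon^{3/4}$, the best minimum principle gives $\varepsilon^{2/3}$, and the best convex penalty gives $\varepsilon^{3/5}$.

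**7. Ill-conditioned matrices.** Let $A$ and $B$ be matrices, and let $\gamma$ denote the condition number. Take $\lambda=\varepsilon/\beta$ and $p=\frac12q(\lambda)$ in (3.3). The number $q(\lambda)$ can be found by bisection on the condition $\Delta\ge0$. By (4.2), the error of this principle is at most $2\sqrt2\,\pi\mathcal P$.

From (3.4), (4.2), and (2.1),

$$\gamma(A+C)\le2+\frac{4\pi\|A\|\mathcal P}\varepsilon,\qquad\gamma(A^2+\lambda^2B^2)\ge\frac{\|A\|^2}{m(\lambda)^2}\ge\frac{\|A\|^2\mathcal M^2}{2\varepsilon^2}.$$

Therefore

$$(7.1)\quad \gamma(A+C)\le2+18\,\frac{\mathcal P}{\mathcal M}\,[\gamma(A^2+\lambda^2B^2)]^{1/2}.$$

So, whenever any principle (1.3) is about as accurate as least squares, the principle (3.3) is too, and its condition number is at most of the order of the square root of that of the normal equations. This extends Franklin's comparisons of accuracy and conditioning to noncommuting matrices. It does not extend his comparison of speed, since forming (3.3) requires a matrix square root.
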